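# Convex Restrictions Beyond Sparsity Invariance: A Tight Treewidth Bound for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity Invariance (SI) yields convex restrictions of the problem of designing a sparse linear time-invariant controller. We determine how much larger an arbitrary restriction can be if it is only required to be convex in the Youla parameter. Size is measured by the number of scalar transfer functions left free. We first show that every SI restriction lies in a quadratically invariant (QI) subspace around a nominal controller. For stable plants with $p$ outputs, the worst-case gain over the best SI restriction is $\Theta(p)$. Our main result concerns the gain over the best QI subspace. Consider any communication graph of bounded degree whose agents have a bounded, sufficiently large number of inputs and outputs. In the worst case over plants and sparsity patterns on that graph, the gain equals the treewidth of the graph up to constant factors. It is thus bounded on trees, of order $\sqrt n$ on square grids of $n$ agents, and of order $n$ on expanders.

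## 1 Introduction

In power networks, vehicle formations and other large systems, each actuator has access to only a few measurements. Minimizing a closed-loop norm under such a sparsity constraint is intractable in general. The problem is convex in the Youla parameter when the constraint is quadratically invariant (QI) [2], and QI is necessary for the set of feasible Youla parameters to be convex [3].

When QI fails, one can optimize over a convex subset of the feasible Youla parameters. Furieri, Zheng, Papachristodoulou and Kamgarpour [1] constructed a large family of such restrictions through Sparsity Invariance (SI). They concluded that SI comes close to the limit of restrictions based on structural conditions, and asked whether different methods could do better. This paper quantifies the room that is left.

### 1.1 Previous work on non-QI cases

Rotkowitz and Martins [4] restrict the controller to a smaller QI sparsity pattern. The SI approach contains this method and can strictly improve on it [1]. It also applies to the system-level and input-output parametrizations [6]. Its finite-horizon precursor [5] introduced sparsity-preserving subspaces and asked for further classes of them.

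For static gains designed through matrix inequalities, related multiplier conditions handle general subspace constraints [7]. Lee [8] recently identified the largest multiplier spaces that preserve convexity. These maximality results, like those of [1], hold within a prescribed factorization of the controller. Here the comparison is with all convex subsets of feasible Youla parameters. We do not consider methods that change the implementation constraint, such as [9].

### 1.2 Contributions

Let $\kappa_{\rm SI}$, $\kappa_{\rm QI}$ and $\kappa_{\rm cvx}$ be the largest numbers of free transfer functions in an SI restriction, a QI subspace around any feasible controller, and an arbitrary convex restriction.

First, we show that $\kappa_{\rm SI}\le\kappa_{\rm QI}$ (Theorem 1). For stable plants with $p$ outputs, $\kappa_{\rm cvx}/\kappa_{\rm SI}$ is at most $p$ and can be at least $p/8$ (Theorem 2).

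Second, and mainly, we determine how far convexity reaches beyond QI subspaces. For every plant, $\kappa_{\rm cvx}/\kappa_{\rm QI}$ is at most the treewidth of the communication graph plus one, times the number of controller entries per agent (Theorem 3). On every graph of bounded degree, a suitable plant and pattern with boundedly many signals per agent attain this order (Theorem 4).

Third, we translate both separations into $\mathcal H_2$ performance gaps, for restrictions that are fixed before the objective is chosen (Corollary 2).

Section 2 sets up the problem, and Sections 3–5 present these three results in order. The Appendix contains the construction behind Theorem 4.

## 2 Background and Problem Statement

### 2.1 Notation and sparsity structures

Transfer matrices are real-rational and written in bold. Subspaces of transfer matrices, and their dimensions, are taken over $\mathbb F=\mathbb R(s)$. "Stable" means belonging to $\mathcal{RH}_\infty$. For a binary matrix $S$, $\operatorname{Sparse}(S)$ is the space of matrices vanishing where $S$ does, and $\|S\|_0$ is the number of ones. Binary matrices are multiplied in Boolean arithmetic and compared entrywise.

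Suppose each input and output is assigned to a vertex, or *agent*, of an undirected graph $H$. The pattern $S$ is *carried by* $H$ if $S_{ij}=1$ only when input $i$ and output $j$ belong to equal or adjacent agents. We write $N[v]$ for $v$ together with its neighbors.

A *tree decomposition* of $H$ assigns vertex sets, called bags, to the nodes of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\operatorname{tw}(H)$ is the smallest possible size of the largest bag, minus one.

### 2.2 Problem statement

Consider a stabilizable generalized plant whose $p\times m$ block $\mathbf G$ from controls to measurements is strictly proper. Let $\mathcal C_{\rm stab}$ be the set of proper internally stabilizing controllers, and put
$$\mathbf X_K=(I-\mathbf{GK})^{-1},\qquad \mathbf Y_K=\mathbf K\mathbf X_K,\qquad f(\mathbf K)=\mathbf P_{11}+\mathbf P_{12}\mathbf Y_K\mathbf P_{21}.$$
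The design problem is to minimize $\|f(\mathbf K)\|$ over the *feasible* controllers $\mathcal C_{\rm stab}\cap\operatorname{Sparse}(S)$. We assume that one exists and that $S\ne0$.

The Youla parametrization states that, as $\mathbf K$ ranges over $\mathcal C_{\rm stab}$,
$$\mathbf Y_K=(\mathbf V_r-\mathbf M_r\mathbf Q)\mathbf M_l,\qquad \mathbf Q\in\mathcal{RH}_\infty^{m\times p},\tag{1}$$
where $\mathbf V_r,\mathbf M_r,\mathbf M_l$ are fixed and the last two are invertible over $\mathbb F$. If $\mathbf G$ is stable, $\mathbf Y_K$ ranges over all stable matrices.

**Definition 1.** A *convex restriction* is a nonempty set $\mathcal C$ of feasible controllers whose Youla parameters form a convex set. Its number of *degrees of freedom* is
$$\operatorname{dof}(\mathcal C)=\dim\operatorname{span}\{\mathbf Y_K-\mathbf Y_{K'}:\mathbf K,\mathbf K'\in\mathcal C\}.$$

An *SI restriction* [1] is a nonempty set of the form
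$$\{\mathbf K\in\mathcal C_{\rm stab}:\ \mathbf Y_K\boldsymbol\Gamma\in\operatorname{Sparse}(T),\ \mathbf X_K\boldsymbol\Gamma\in\operatorname{Sparse}(R)\},\tag{2}$$
where $\boldsymbol\Gamma$ is invertible, $R\ge I$ and $TR^{p-1}\le S$.

For a feasible $\mathbf K_0$, let $\mathbf G_0=(I-\mathbf{GK}_0)^{-1}\mathbf G$. A subspace $\mathcal J$ is QI with respect to $\mathbf G_0$ if $\mathbf{DG}_0\mathbf D\in\mathcal J$ for all $\mathbf D\in\mathcal J$. If also $\mathcal J\subseteq\operatorname{Sparse}(S)$, we call
$$\mathcal C_{\rm stab}\cap(\mathbf K_0+\mathcal J)\tag{3}$$
a *QI restriction*. The subspace $\mathcal J$ need not be a sparsity subspace.

We define $\kappa_{\rm SI}$, $\kappa_{\rm QI}$ and $\kappa_{\rm cvx}$ as the maxima of $\operatorname{dof}$ over these three classes. They depend only on $\mathbf G$ and $S$.

### 2.3 Restrictions around a nominal controller

Fix a feasible $\mathbf K_0$. For $\mathbf K=\mathbf K_0+\mathbf D$, direct computation gives
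$$\mathbf E_K:=(I-\mathbf K_0\mathbf G)(\mathbf Y_K-\mathbf Y_{K_0})(I-\mathbf{GK}_0)=\mathbf D(I-\mathbf G_0\mathbf D)^{-1},\qquad \mathbf D=\mathbf E_K(I+\mathbf G_0\mathbf E_K)^{-1}.\tag{4}$$
The first two lemmas adapt arguments from [2, 3, 10].

**Lemma 1.** *Let $\mathcal C$ be a convex restriction with $\mathbf K_0\in\mathcal C\subseteq\mathbf K_0+\mathcal J$ for a subspace $\mathcal J$. Then $\mathcal V=\operatorname{span}\{\mathbf E_K:\mathbf K\in\mathcal C\}$ has dimension $\operatorname{dof}(\mathcal C)$, and*
$$\mathbf E(\mathbf G_0\mathbf E)^i\in\mathcal J\qquad\text{for all }\mathbf E\in\mathcal V,\ i\ge0.\tag{5}$$

*Proof.* The dimension claim follows from (4). The set $\{\mathbf E_K:\mathbf K\in\mathcal C\}$ is convex and contains $0$. For $\mathbf E$ in this set, $t\mathbf E(I+t\mathbf G_0\mathbf E)^{-1}\in\mathcal J$ for all $t\in[0,1]$. Applying a linear functional that annihilates $\mathcal J$ gives a rational function of $t$ with infinitely many zeros. Its Taylor coefficients therefore vanish, which proves (5) for this $\mathbf E$.

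Now choose a basis of $\mathcal V$ from the same set. In its coordinates, (5) is a system of polynomial equations that holds on a full-dimensional real simplex. It thus holds identically. ∎

In particular, $\kappa_{\rm cvx}\le\|S\|_0$.

**Lemma 2.** *For a subspace $\mathcal J\subseteq\operatorname{Sparse}(S)$, the set (3) is a convex restriction if and only if $\mathcal J$ is QI with respect to $\mathbf G_0$. It then has $\dim\mathcal J$ degrees of freedom.*

*Proof.* If $\mathcal J$ is QI, it is closed under $\mathbf D\circ\mathbf D'=\mathbf{DG}_0\mathbf D'+\mathbf D'\mathbf G_0\mathbf D$. By induction it contains all $\mathbf D(\mathbf G_0\mathbf D)^i$ with $\mathbf D\in\mathcal J$. By (4) and the Cayley–Hamilton theorem, $\mathbf K-\mathbf K_0\in\mathcal J$ if and only if $\mathbf E_K\in\mathcal J$. This condition is affine in $\mathbf Q$. By (1), every rational matrix equals some $\mathbf E_K$ after multiplication by a nonzero element of $\mathbb F$, which gives the count.

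Conversely, let (3) be a convex restriction and let $\mathbf D\in\mathcal J$. After scaling by an element of $\mathbb F$, $\mathbf D$ is stable and small, so $\mathbf K=\mathbf K_0+\mathbf D$ is stabilizing. By (4) and Cayley–Hamilton, $\mathbf{DG}_0\mathbf D$ is a combination of the matrices $\mathbf E_K(\mathbf G_0\mathbf E_K)^i$. Lemma 1 places it in $\mathcal J$. ∎

The next lemma lets us treat all nominal controllers at once.

**Lemma 3.** *Let $M=\lim_{s\to\infty}s\mathbf G(s)$, and let $\mathcal J\subseteq\operatorname{Sparse}(S)$ be QI with respect to $\mathbf G_0$. The real space*
$$J=\{\mathbf D(\infty):\mathbf D\in\mathcal J\text{ proper}\}\subseteq\operatorname{Sparse}(S)$$
*satisfies $\dim_{\mathbb R}J\ge\dim\mathcal J$, and $YMY\in J$ for all $Y\in J$.*

*Proof.* Write a basis of $\mathcal J$ as the rows of a matrix. Choose a maximal square submatrix whose determinant grows fastest at infinity, and multiply on the left by its inverse. By Cramer's rule the new basis is proper. It contains an identity submatrix, so its values at infinity are independent.

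Since $\mathbf K_0$ is proper, $s\mathbf G_0\to M$. For proper $\mathbf D\in\mathcal J$, the matrix $s\mathbf{DG}_0\mathbf D\in\mathcal J$ thus has limit $\mathbf D(\infty)M\mathbf D(\infty)$. ∎

## 3 The Limits of Sparsity Invariance

### 3.1 Characterization of SI restrictions

**Theorem 1.** *Let $\mathbf K_0$ belong to the SI restriction (2). Put $\bar R=R^{p-1}$, $\bar T=T\bar R$ and*
$$\mathcal J=\{\mathbf D\in\operatorname{Sparse}(\bar T):\ \mathbf G_0\mathbf D\in\operatorname{Sparse}(\bar R)\}.\tag{6}$$
*Then $\mathcal J$ is QI with respect to $\mathbf G_0$, and (2) is contained in (3). The two sets coincide if $T=\bar T$ and $R=\bar R$. Consequently, $\kappa_{\rm SI}\le\kappa_{\rm QI}\le\kappa_{\rm cvx}$.*

*Proof.* We have $\bar R\bar R=\bar R$ and $\bar T\bar R=\bar T\le S$, so $\mathcal J$ is QI and lies in $\operatorname{Sparse}(S)$. Moreover, $\operatorname{Sparse}(\bar R)$ is an algebra containing $I$, and hence contains the inverses of its invertible elements. For $\mathbf K=\mathbf K_0+\mathbf D$,
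$$\mathbf K=(\mathbf Y_K\boldsymbol\Gamma)(\mathbf X_K\boldsymbol\Gamma)^{-1},\qquad I-\mathbf G_0\mathbf D=(\mathbf X_{K_0}\boldsymbol\Gamma)(\mathbf X_K\boldsymbol\Gamma)^{-1}.$$
If $\mathbf K$ lies in (2), these identities give $\mathbf K,\mathbf K_0\in\operatorname{Sparse}(\bar T)$ and $\mathbf D\in\mathcal J$. Conversely, if $\mathbf D\in\mathcal J$, the second gives $\mathbf X_K\boldsymbol\Gamma\in\operatorname{Sparse}(\bar R)$. The first then gives $\mathbf Y_K\boldsymbol\Gamma\in\operatorname{Sparse}(\bar T)$. ∎

**Remark 1.** This is consistent with [1], where SI is shown to go beyond QI *sparsity patterns*. The theorem also explains the parameter $\boldsymbol\Gamma$. When $T=\bar T$ and $R=\bar R$, it can be replaced by $I-\mathbf{GK}_0$, so choosing it amounts to choosing a nominal controller. In [1, Example 3], where SI finds the optimum $\mathbf K^\star$ without QI, the choice is $\boldsymbol\Gamma=(I-\mathbf{GK}^\star)/z$.

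### 3.2 The largest possible gain over SI

**Theorem 2.**

1. *If $\mathbf G$ is stable, then $\kappa_{\rm cvx}\le p\,\kappa_{\rm SI}$.*
2. *Let $S=I_n\otimes1_{2\times2}$ and $\mathbf G=M/(s+1)$, where $M$ has $2\times2$ blocks $M_{ij}=c_i\alpha_{ij}^{\mathsf T}+\beta_{ij}b_j^{\mathsf T}$. For almost all $c_i,b_j,\alpha_{ij},\beta_{ij}\in\mathbb R^2$, we have $\kappa_{\rm SI}\le4$ and $\kappa_{\rm QI}\ge n=p/2$.*

*Proof.* 1) Let $T$ keep only a column $l$ of $S$ with the most ones. Take $R=I+1_{p\times1}e_l^{\mathsf T}$ and $\boldsymbol\Gamma=I$. Every stable $\mathbf Y_K\in\operatorname{Sparse}(T)$ satisfies (2), so $\kappa_{\rm SI}\ge\|S\|_0/p$.

2) Choose unit vectors $u_i\perp b_i$ and $w_i\perp c_i$. The matrices $\mathbf D=\operatorname{diag}(\boldsymbol\xi_iu_iw_i^{\mathsf T})$, with $\boldsymbol\xi_i\in\mathbb F$, satisfy $\mathbf{DGD}=0$. Taking $\mathbf K_0=0$ gives $\kappa_{\rm QI}\ge n$.

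For almost all parameters, any two rows of a block column of $M$ are independent. Indeed, the relevant minors are polynomials. They are nonzero when $c_i=(1,1)^{\mathsf T}$, $\alpha_{ij}=e_1$, $b_j=e_2$, and all entries of the $\beta_{ij}$ are distinct.

Apply Lemma 3 to a space (6). The conditions in (6) act on each column separately, so $J$ is closed under zeroing columns. Call column $l$ *used* if $J$ contains some $ue_l^{\mathsf T}\ne0$. Let $l'$ be a used column in a different block, with $0\neq u'e_{l'}^{\mathsf T}\in J$. For $Y=ue_l^{\mathsf T}+u'e_{l'}^{\mathsf T}$, the matrix $YMY$ is block diagonal, which forces $e_{l'}^{\mathsf T}Mu=0$. By row independence, at most one $l'$ has this property.

Thus, whenever a block contains a used column, at most one used column lies outside it. At most two columns are therefore used, and $\dim J\le4$. ∎

## 4 Beyond Quadratic Invariance

The improvement in Theorem 2 still comes from a QI subspace. We now turn to convex restrictions that no QI subspace contains.

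### 4.1 A first example

**Example 1.** Let $\mathbf G=\Lambda/(s+1)$, where $\Lambda$ is the $4\times4$ matrix with ones on the subdiagonal. Let $S$ be the lower triangular pattern with entry $(4,1)$ removed. For stable $\mathbf x,\mathbf y$, set
$$\mathbf Y(\mathbf x,\mathbf y)=\begin{bmatrix}\mathbf x&0&0&0\\0&\mathbf y&0&0\\0&\mathbf x&0&0\\0&0&\mathbf x&-\mathbf y\end{bmatrix}.$$
The matrix $\mathbf{YGY}$ is supported on entries $(2,1)$ and $(3,1)$, and $\mathbf Y(\mathbf{GY})^2=0$. The corresponding controllers $\mathbf K=\mathbf Y-\mathbf{YGY}$ thus form a convex restriction.

Suppose a QI restriction contained it. Since $\mathbf K=0$ is included, Lemma 2 lets us take $\mathbf K_0=0$. By Lemma 1, $\mathcal J$ contains $Y_1=\mathbf Y(1,0)$ and $Y_2=\mathbf Y(0,1)$. It then contains
$$Y_1\circ(Y_1\circ Y_2)-(Y_1\mathbf GY_1)\circ Y_2=2Y_1\mathbf GY_2\mathbf GY_1.$$
The $(4,1)$ entry of this matrix is $2/(s+1)^2$, a contradiction.

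### 4.2 An upper bound for every plant

**Theorem 3.** *Let $S$ be carried by $H$, and suppose the rows and columns of each agent together contain at most $\sigma$ ones of $S$. Then*
$$\kappa_{\rm cvx}\le\sigma\,(\operatorname{tw}(H)+1)\,\kappa_{\rm QI}.$$
*If $S$ is block diagonal with all-ones diagonal blocks, then $\kappa_{\rm cvx}=\kappa_{\rm QI}$.*

*Proof.* Take a convex restriction, a controller $\mathbf K_0$ in it, and the space $\mathcal V$ of Lemma 1 with $\mathcal J=\operatorname{Sparse}(S)$. Let $\tau=\operatorname{tw}(H)$.

For a set $W$ of agents, say that $\mathbf E$ *vanishes at* $W$ if all rows and columns of those agents are zero. Let $\mathbf E[W]$ retain the entries whose row and column both belong to $W$, with zeros elsewhere.

Take an optimal tree decomposition. Subdivide each tree edge by the intersection of its two bags, and attach an empty root. For each node $t$, the union $\hat B_t$ of its bag $B_t$ and its children's bags now has at most $\tau+1$ elements. Let $W_t$ consist of the agents outside $B_t$ that occur in bags below $t$. Let $W_t'$ be the complement of $W_t\cup B_t$. No edge joins $W_t$ to $W_t'$.

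Suppose $\mathcal V\ne0$. Choose a deepest node $t$ for which some $\mathbf E\in\mathcal V$ vanishes at $B_t$ but not at $W_t$. Such a node exists because the root qualifies. Put
$$\mathbf D=\mathbf E[W_t]\ne0,\qquad \mathcal V'=\{\mathbf E'\in\mathcal V:\mathbf E'\text{ vanishes at }\hat B_t\}.$$
The codimension of $\mathcal V'$ in $\mathcal V$ is at most $\sigma(\tau+1)$. Since no child of $t$ qualifies, every element of $\mathcal V'$ vanishes at $W_t$. In particular, $\mathcal V'\ne\mathcal V$.

Any $\mathbf F\in\mathcal V$ vanishing at $B_t$ equals $\mathbf F[W_t]+\mathbf F[W_t']$. Since $\mathbf{FG}_0\mathbf F\in\operatorname{Sparse}(S)$,
$$\mathbf F[W_t]\,\mathbf G_0\,\mathbf F[W_t']=0,\qquad \mathbf F[W_t']\,\mathbf G_0\,\mathbf F[W_t]=0.\tag{7}$$
For $\mathbf F=\mathbf E$, this gives
$$\mathbf D(\mathbf G_0\mathbf D)^i=\big(\mathbf E(\mathbf G_0\mathbf E)^i\big)[W_t]\in\operatorname{Sparse}(S).$$
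Comparing (7) for $\mathbf E$ and $\mathbf E+\mathbf E'$ gives $\mathbf{DG}_0\mathbf E'=\mathbf E'\mathbf G_0\mathbf D=0$ for all $\mathbf E'\in\mathcal V'$.

Repeat with $\mathcal V'$ in place of $\mathcal V$ until the space is zero. This produces nonzero matrices $\mathbf D_1,\dots,\mathbf D_r$ with disjoint supports, where $r\ge\dim\mathcal V/(\sigma(\tau+1))$. Each nonzero row or column of $\mathbf D_b$ is a row or column of the matrix it was extracted from. Hence $\mathbf D_a\mathbf G_0\mathbf D_b=\mathbf D_b\mathbf G_0\mathbf D_a=0$ for $a<b$. The span of all $\mathbf D_a(\mathbf G_0\mathbf D_a)^i$ is therefore a QI subspace of $\operatorname{Sparse}(S)$ of dimension at least $r$. This proves the inequality.

In the block-diagonal case, write $\mathbf E_a$ for the diagonal blocks of $\mathbf E$ and $\mathbf G_{ab}$ for the blocks of $\mathbf G_0$. Define
$$\mathcal V_b=\{\mathbf E_b:\mathbf E\in\mathcal V,\ \mathbf E_a=0\text{ for all }a<b\}.$$
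Then $\sum_b\dim\mathcal V_b=\dim\mathcal V$. For $a\ne b$, all elements of $\mathcal V$ satisfy $\mathbf E_a\mathbf G_{ab}\mathbf E_b=0$. Comparing $\mathbf E$ and $\mathbf E+\mathbf E'$, where $\mathbf E'$ vanishes on the earlier block, gives $\mathcal V_a\mathbf G_{ab}\mathcal V_b=0$.

Let $\mathcal J_b$ be spanned by all products of a column of an element of $\mathcal V_b$ with a row of an element of $\mathcal V_b$. Then $\mathcal V_b\subseteq\mathcal J_b$ and $\mathcal J_b\mathbf G_{bb}\mathcal J_b\subseteq\mathcal J_b$. Also $\mathcal J_a\mathbf G_{ab}\mathcal J_b=0$ for $a\ne b$. So $\bigoplus_b\mathcal J_b$ is QI and has dimension at least $\dim\mathcal V$. ∎

### 4.3 A matching lower bound on every bounded-degree graph

**Theorem 4.** *For every $\delta$ there are constants $h_\delta$ and $c_\delta$ with the following property. Let $H$ have at least one edge and maximum degree at most $\delta$. There are a pattern $S$ carried by $H$, with at most $h_\delta$ inputs and $h_\delta$ outputs per agent, and a real matrix $M$, such that $\mathbf G=M/(s+1)$ satisfies*
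$$\kappa_{\rm SI}\le\kappa_{\rm QI}\le c_\delta,\qquad \kappa_{\rm cvx}\ge\left\lfloor\frac{\operatorname{tw}(H)+1}{2}\right\rfloor.$$

The proof is given in Appendix A.1. As in Example 1, the controllers have the form $\mathbf Y-\mathbf{YGY}$, with $\mathbf Y$ ranging over a linear space.

**Corollary 1.** *Fix $\delta$ and $h\ge h_\delta$, and let $H$ be as in Theorem 4. Consider all plants and all patterns carried by $H$ with at most $h$ inputs and $h$ outputs per agent. Then*
$$\max\frac{\kappa_{\rm cvx}}{\kappa_{\rm QI}}=\Theta(\operatorname{tw}(H)),$$
*with constants depending only on $\delta$ and $h$.*

*Proof.* Combine Theorem 4 with Theorem 3 for $\sigma=(2\delta+1)h^2$. ∎

For $n$ agents, this worst-case ratio is $\Theta(1)$ on chains and bounded-degree trees, $\Theta(\sqrt n)$ on square grids, and $\Theta(n)$ on bounded-degree expanders.

**Remark 2.** The constants $h_\delta$ and $c_\delta$ are explicit but very large, so Theorem 4 is an asymptotic statement. Its plant satisfies exact linear relations, and its pattern uses only some of the links that $H$ permits.

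## 5 Closed-Loop Performance

Every feasible $\mathbf K_0$ lies in the SI restriction with $T=S$, $R=I$ and $\boldsymbol\Gamma=I-\mathbf{GK}_0$. No performance gap is therefore possible if $\boldsymbol\Gamma$ may encode the optimal controller. We instead compare restrictions that are fixed before $\mathbf P_{11}$ is chosen.

**Corollary 2.** *Consider either of the following settings:*

- *(a) the instance of Theorem 2(2), with $k=n$, $c=4$, and $\mathcal C$ any SI restriction;*
- *(b) the instance of Theorem 4, with $k=\lfloor(\operatorname{tw}(H)+1)/2\rfloor$, $c=c_\delta$, and $\mathcal C$ any SI or QI restriction.*

*There are constant matrices $\mathbf P_{12}\in\mathbb R^{k\times m}$ and $\mathbf P_{21}\in\mathbb R^{p\times1}$, independent of $\mathcal C$, with the following properties.*

1. *One fixed convex restriction attains $f(\mathbf K)=0$ for every stable $\mathbf P_{11}$.*
2. *Let $\mathbf P_{11}=\mathbf p_t$, $t\in\mathbb N$, be the vector of unit $\mathcal H_2$ norm with entries*
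$$(\mathbf p_t)_l=\sqrt{\frac2k}\,\frac1{s+1}\left(\frac{s-1}{s+1}\right)^{lt},\qquad l=1,\dots,k.$$
*Then $\displaystyle\liminf_{t\to\infty}\ \inf_{\mathbf K\in\mathcal C}\|f(\mathbf K)\|_{\mathcal H_2}^2\ge1-c/k$.*

*Proof.* 1) In (a), take $\mathbf P_{12}=\operatorname{diag}(u_i^{\mathsf T})$ and let $\mathbf P_{21}$ stack the $w_i$. On the QI restriction constructed in Theorem 2, $\mathbf P_{12}\mathbf Y_K\mathbf P_{21}=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_n)^{\mathsf T}$ is an arbitrary stable vector. For (b), matrices with the same property are given in Step 2 of Appendix A.1.

2) We may discard controllers for which $\mathbf P_{12}\mathbf Y_K\mathbf P_{21}\notin\mathcal H_2$, since their cost is infinite. Let $\mathbf a$ be this vector for one remaining controller. All the others differ from $\mathbf a$ by elements of an $\mathbb F$-space of dimension at most $c$. Let $\Pi(\omega)$ be the orthogonal projection onto the span of a fixed basis of this space evaluated at $j\omega$. In $L_2$,
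$$\|f(\mathbf K)\|^2\ge\|(I-\Pi)(\mathbf p_t+\mathbf a)\|^2\ge1-\|\Pi\mathbf p_t\|^2+2\operatorname{Re}\langle\mathbf p_t,(I-\Pi)\mathbf a\rangle.$$
Substitute $e^{j\vartheta}=(j\omega-1)/(j\omega+1)$. By the Riemann–Lebesgue lemma, the inner product tends to zero. So do the contributions of the off-diagonal entries of $\Pi$ to $\|\Pi\mathbf p_t\|^2=\langle\Pi\mathbf p_t,\mathbf p_t\rangle$. The diagonal entries contribute the mean of $\operatorname{tr}\Pi/k$ over $\vartheta$, which is at most $c/k$. ∎

The controller $\mathbf K=0$ has cost $1$. For large $k$, any finite list of restrictions from the stated class thus achieves almost no improvement on some objective. The single restriction in part 1 is globally optimal for every stable $\mathbf P_{11}$.

## 6 Conclusions

SI restrictions lie in QI subspaces around a nominal controller. On stable plants they can lose a factor linear in the number of outputs, and no more. General QI subspaces have as many degrees of freedom as any convex restriction for fully decentralized patterns. On bounded-degree networks with agents of bounded, sufficiently large size, their worst-case loss is of the order of the treewidth.

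Two questions remain open. One is whether the treewidth bound is attained when each agent has a single input and output. The other is whether a QI subspace of nearly maximal dimension can be found efficiently.

## A Appendix

### A.1 Proof of Theorem 4

The construction uses three lemmas, proved in Appendices A.2–A.4. The first gives a local matrix space in which QI subspaces are confined to one direction. The second links these local spaces across $H$. The third gives a plant that enforces the links at all but boundedly many agents.

Fix an even $q\ge\delta+1$. Choose a basis $\Omega_1,\dots,\Omega_{\binom q2}$ of the real skew-symmetric $q\times q$ matrices consisting of invertible matrices. This is possible because the invertible ones are dense. Put $g=(q+1)\binom q2$. For $x\in\mathbb R^q$ and symmetric $\Sigma\in\mathbb R^{q\times q}$, define
$$L(x,\Sigma)=\operatorname{diag}_i\begin{bmatrix}0&x^{\mathsf T}\Omega_i\\x&\Sigma\Omega_i\end{bmatrix}\in\mathbb R^{g\times g}.$$
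For $q=2$, the matrices $L(x,0)$ form the classical space of $3\times3$ nilpotent matrices that cannot be simultaneously triangularized; see [11].

**Lemma A1.**

1. *$L(x,0)^2=L(0,xx^{\mathsf T})$ and $L(x,0)^3=0$.*
2. *If a nonzero real subspace $J$ of the range of $L$ is closed under squaring, there is $z\ne0$ such that*
$$L(0,zz^{\mathsf T})\in J\subseteq\{L(\lambda z,\mu zz^{\mathsf T}):\lambda,\mu\in\mathbb R\}.$$

**Lemma A2.** *Let $k=\lfloor(\operatorname{tw}(H)+1)/2\rfloor$. There are a set $V_0$ of $k$ vertices and real weights $\theta_{vu}$ such that the system*
$$\sum_{u\in N[v]}\theta_{vu}\xi_u=0,\qquad v\notin V_0,\tag{8}$$
*has the following properties.*

1. *Each choice of $(\xi_v)_{v\in V_0}$ extends to a unique solution.*
2. *Call $\xi$ a signed solution if it solves (8) after some weights $\theta_{vu}$ change sign. Any two nonzero signed solutions, possibly for different sign changes, have intersecting supports.*

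**Step 1: the pattern and the plant.** For each vertex $v$, label $|N[v]|$ coordinates of $\mathbb R^q$ by the elements of $N[v]$, and write $x(u)$ for the coordinate labeled $u$. Let $C_v$ consist of the vectors that vanish on unlabeled coordinates and, if $v\notin V_0$, satisfy $\sum_u\theta_{vu}x(u)=0$. Set
$$\mathcal L_v=\{L(x,\Sigma): x\text{ and all columns of }\Sigma\text{ lie in }C_v\}.$$

The first diagonal block of $L(x,\Sigma)$ contains $x$ and $\Sigma\Omega_1$, and $\Omega_1$ is invertible. Hence $x(u)$ and the diagonal entry $\Sigma(u,u)$ can each be written as $a^{\mathsf T}L(x,\Sigma)b$ for fixed vectors $a,b$. Denote these two rank-one functionals on $\mathbb R^{g\times g}$ by $\chi_{vu}$ and $\psi_{vu}$.

Let $\mathcal D$ be the space of block-diagonal matrices $Z$ having $g$ blocks $Z_v^1,\dots,Z_v^g$ of size $g\times g$ for each vertex $v$. Let $\ell$ be the size of these matrices. For each $u$, assign distinct indices $\iota(u,v)\in\{1,\dots,g\}$ to its neighbors $v$. Vertex $v$ *owns* the following scalar equations on $\mathcal D$.

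- **(E1)** $Z_v^i=Z_v^1$ entrywise, for $i=2,\dots,g$.
- **(E2)** $\sum_{i=1}^g a_i^{\mathsf T}Z_v^ie_i=0$, where $[a_1\ \cdots\ a_g]$ runs over a basis of the orthogonal complement of $\mathcal L_v$.
- **(E3)** For each neighbor $u$, $\ \chi_{uv}(Z_u^{\iota(u,v)})=\chi_{vv}(Z_v^1)$ and $\psi_{uv}(Z_u^{\iota(u,v)})=\psi_{vv}(Z_v^1)$.

Together, (E1) and (E2) say that all blocks of $v$ equal one element of $\mathcal L_v$.

Each equation $e$ is a sum of rank-one functionals of *distinct* blocks. Stacking the vectors involved puts it in the form $a_e^{\mathsf T}Zb_e=0$, with $a_e,b_e$ supported on those blocks. This use of repeated blocks is the ampliation device from operator theory.

Let $A$ be $I_\ell$ with the rows $a_e^{\mathsf T}$ appended. Let $B$ be $I_\ell$ with the columns $b_e$ appended, in the same order. Inputs and outputs are both indexed by the rows of $A$. Each index belongs to the vertex that has the corresponding block or owns the corresponding equation. A vertex has at most
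$$h_\delta=g^3+g^2+2\delta$$
indices.

Let $\bar S$ be the largest pattern carried by $H$. Its rows and columns each have at most $d=(\delta+1)h_\delta$ ones. A block $Z_u^i$ is involved only in indices of $u$ and of at most one neighbor of $u$. Thus $AZB\in\operatorname{Sparse}(\bar S)$ for every $Z\in\mathcal D$.

Obtain $S$ from $\bar S$ by removing two sets of entries: those of the leading $\ell\times\ell$ corner outside the blocks of $\mathcal D$, and the diagonal entry of each equation. For $Z\in\mathcal D$,
$$AZB\in\operatorname{Sparse}(S)\iff Z\text{ satisfies (E1)–(E3)}.\tag{9}$$
For $Y\in\operatorname{Sparse}(S)$, let $Z(Y)\in\mathcal D$ be its leading corner, and put $F(Y)=Y-AZ(Y)B$.

**Lemma A3.** *Almost every $M$ in the affine space $\{M:BMA=I_\ell\}$ has the following property. If $Y$ is real and both $Y$ and $YMY$ lie in $\operatorname{Sparse}(S)$, then $\operatorname{rank}F(Y)\le6d$.*

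Fix such an $M$, and let $\mathbf G=M/(s+1)$.

**Step 2: a large convex restriction.** Let $\boldsymbol\xi$ be any stable solution of (8). Let $\mathbf x_v$ hold its values on $N[v]$ in the labeled coordinates, with zeros elsewhere. Give $\mathbf Z$ the blocks $\mathbf Z_v^i=L(\mathbf x_v,0)$.

By Lemma A1(1), $\mathbf Z^3=0$ and $\mathbf Z^2$ has blocks $L(0,\mathbf x_v\mathbf x_v^{\mathsf T})$. Both $\mathbf Z$ and $\mathbf Z^2$ satisfy (E1)–(E3). Since $BMA=I$, the stable matrix $\mathbf Y=A\mathbf ZB$ corresponds to the stabilizing controller
$$\mathbf K=\mathbf Y(I+\mathbf{GY})^{-1}=A\Big(\mathbf Z-\frac{\mathbf Z^2}{s+1}\Big)B.$$
By (9), $\mathbf K\in\operatorname{Sparse}(S)$. The map $\boldsymbol\xi\mapsto\mathbf Y$ is linear and injective. By Lemma A2(1), these controllers form a convex restriction with $k$ degrees of freedom.

For Corollary 2, write $\chi_{vv}(Z_v^1)=\hat a_v^{\mathsf T}Y\hat b_v$, with $\hat a_v,\hat b_v$ supported on that block of the leading corner. Let $\mathbf P_{12}$ have rows $\hat a_v^{\mathsf T}$ for $v\in V_0$, and let $\mathbf P_{21}=\sum_{v\in V_0}\hat b_v$. Then $\mathbf P_{12}\mathbf Y\mathbf P_{21}=(\boldsymbol\xi_v)_{v\in V_0}$ is an arbitrary stable vector.

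**Step 3: a QI subspace satisfies all but boundedly many equations.** By Lemmas 2 and 3, it remains to bound the dimension of a real subspace $J\subseteq\operatorname{Sparse}(S)$ closed under $Y\mapsto YMY$.

For $Y\in J$, the matrix $F(Y)$ lies in $\operatorname{Sparse}(\bar S)$ and has rank at most $6d$. Its column space is spanned by at most $6d$ columns, each with at most $d$ nonzero entries. It therefore has at most $6d^2$ nonzero rows and at most $6d^3$ nonzero entries. Similarly, it has at most $6d^2$ nonzero columns.

Since $F$ is linear, there is $Y^*\in J$ such that the support of $F(Y^*)$ contains that of every $F(Y)$, $Y\in J$. Call a vertex *bad* if it has the index of a nonzero row or column of $F(Y^*)$, and *good* otherwise. At most $12d^2$ vertices are bad.

Let $v$ be good and $Y\in J$. For each equation $e$ owned by $v$,
$$a_e^{\mathsf T}Z(Y)b_e=Y_{ee}-F(Y)_{ee}=0.$$
So the blocks of $v$ have a common value $Z_v(Y)\in\mathcal L_v$. Writing $Z=Z(Y)$ and $F=F(Y)$, we also have
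$$YMY=AZ^2B+FMY+AZBMF.$$
The last two terms vanish on entries whose row and column both belong to $v$. Hence $Z_v(YMY)=Z_v(Y)^2$, and $Z_v(J)$ is closed under squaring.

Call a good vertex *active* if $Z_v(J)\ne0$. For active $v$, Lemma A1(2) gives
$$Z_v(Y)=L\big(\lambda_v(Y)z_v,\ \mu_v(Y)z_vz_v^{\mathsf T}\big),\qquad 0\ne z_v\in C_v,$$
where $\lambda_v,\mu_v$ are linear functionals on $J$ and $\mu_v\ne0$. For the other good vertices, set $z_v$, $\lambda_v$ and $\mu_v$ to zero. For adjacent good vertices $u,v$, (E3) becomes
$$z_u(v)\,\lambda_u=z_v(v)\,\lambda_v,\qquad z_u(v)^2\mu_u=z_v(v)^2\mu_v.\tag{10}$$
In particular,
$$z_u(v)\ne0\iff z_v(v)\ne0.\tag{11}$$

**Step 4: counting the remaining freedom.** Form a graph on the active vertices by joining neighbors $u,v$ whenever $z_u(v)\ne0$ or $z_v(u)\ne0$. By (10), within a component the $\lambda_v$ are nonzero multiples of each other, and the $\mu_v$ are positive multiples of each other. Two linear functionals therefore determine all blocks of a component.

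At most $12\delta d^2$ components contain a neighbor of a bad vertex. We claim that there is at most one other component.

Let $\mathcal K$ be a component with no bad neighbor in $H$. Rescale the $z_v$ so that all $\mu_v$, $v\in\mathcal K$, are equal. Put $\xi_v=z_v(v)$ for $v\in\mathcal K$, and $\xi_v=0$ otherwise.

- Let $u\in\mathcal K$ and $v\in N[u]$. If $z_u(v)\ne0$, then $v\in\mathcal K$, and (10) gives $z_u(v)=\pm\xi_v$. If $z_u(v)=0$, then $\xi_v=0$ by (11). Since $0\ne z_u\in C_u$, we get $\xi\ne0$, and $\xi$ satisfies the equation of (8) at $u$, if there is one, up to signs.
- Let $u\notin\mathcal K$. Then $\xi$ vanishes on $N[u]$. Otherwise $u$ would have a neighbor $v\in\mathcal K$ with $z_v(v)\ne0$. It would then be good, and (11) would join it to $v$.

Thus $\xi$ is a nonzero signed solution supported in $\mathcal K$. Two such components would contradict Lemma A2(2), which proves the claim.

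Finally, $Y\in J$ is determined by $F(Y)$, the blocks of the bad vertices, and two numbers per component. Hence
$$\dim J\le c_\delta:=6d^3+12d^2g^3+2(12\delta d^2+1).$$
Together with Theorem 1, this proves Theorem 4. ∎

### A.2 Proof of Lemma A1

For $\Omega=\Omega_i$, the corresponding block of $L(x,\Sigma)^2$ is
$$\begin{bmatrix}0&x^{\mathsf T}\Omega\Sigma\Omega\\\Sigma\Omega x&(xx^{\mathsf T}+\Sigma\Omega\Sigma)\Omega\end{bmatrix}.$$
The first statement follows from this formula and $x^{\mathsf T}\Omega x=0$.

For the second, suppose $L(x,\Sigma)^2=L(x',\Sigma')$. The lower left block gives $x'=\Sigma\Omega x$. Since $\Omega$ is invertible, the upper right block gives $x'=-\Sigma\Omega x$. So $\Sigma\Omega x=0$. The matrix $\Sigma\Omega\Sigma=\Sigma'-xx^{\mathsf T}$ is both skew-symmetric and symmetric, so it also vanishes.

Any two columns $a,b$ of $[x\ \ \Sigma]$ thus satisfy $a^{\mathsf T}\Omega b=0$ for every skew-symmetric $\Omega$. This means that $[x\ \ \Sigma]$ has rank at most one.

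Each nonzero element of $J$ therefore has the form $L(\lambda z,\mu zz^{\mathsf T})$, with square $L(0,\lambda^2zz^{\mathsf T})$. Whether or not $\lambda=0$, it follows that $L(0,zz^{\mathsf T})\in J$. If another element has direction $z'$, then $L(0,zz^{\mathsf T}+z'z'^{\mathsf T})\in J$. The rank bound forces $z'$ to be parallel to $z$. ∎

### A.3 Proof of Lemma A2

A *bramble* is a family of connected subgraphs, any two of which intersect or are joined by an edge. Seymour and Thomas [12] proved that $H$ has a bramble whose smallest hitting set $V_1$ has $\operatorname{tw}(H)+1\ge2k$ vertices. Let $V_0$ be any $k$-subset of $V_1$.

We first recall Reed's argument [13] that every $k$-subset $V'\subseteq V_1$ is joined to $V_0$ by $k$ vertex-disjoint paths, with one-vertex paths allowed. Otherwise Menger's theorem gives a separator $W$ with $|W|<k$. All members of the bramble that avoid $W$ lie in one component of $H-W$. This component misses $V_0$ or $V'$. Replacing the missed set by $W$ in $V_1$ gives a smaller hitting set, a contradiction.

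Next we use the correspondence between disjoint paths and matchings [14]. Delete the columns $V'$ from the matrix of (8), leaving a square matrix. Orient the $k$ paths from $V_0$ to $V'$. Match each row $v$ on a path to the column of its predecessor, and each other row to its own column. This is a perfect matching, so the determinant is a nonzero polynomial in the weights.

Choose the weights so that these determinants are nonzero for all $V'$ and all sign changes. Taking $V'=V_0$ proves the first statement. A nonzero signed solution cannot vanish on any $V'$, so it has at most $k-1$ zeros in $V_1$. Since $|V_1|\ge2k$, the second statement follows. ∎

### A.4 Proof of Lemma A3

We use a dimension count of the kind applied to interference alignment in [15]. The affine space $\mathcal M=\{M:BMA=I_\ell\}$ is nonempty, as it contains $\operatorname{diag}(I_\ell,0)$. Define
$$\Pi_A=A\,[I_\ell\ \ 0],\qquad \Pi_B=[I_\ell\ \ 0]^{\mathsf T}B.$$
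Then $(I-\Pi_A)A=0$, $B(I-\Pi_B)=0$, and
$$F(Y)=(I-\Pi_A)Y+\Pi_AY(I-\Pi_B).$$
It suffices to show that $(I-\Pi_A)Y$ and $Y(I-\Pi_B)$ both have rank at most $3d$.

Suppose the first has rank at least $r=3d+1$. Choose $r$ columns of $Y$, forming a matrix $U$, such that $(I-\Pi_A)U$ has rank $r$. Choose $r$ independent rows of $Y$, forming a matrix $W$. There are finitely many choices of row and column indices, so we fix one.

The pair $(U,W)$ has at most $2rd$ entries that may be nonzero. Since $WMU$ is a submatrix of $YMY$, it vanishes at $r^2-rd$ or more prescribed positions.

For fixed $(U,W)$ with the stated ranks, the map $M\mapsto WMU$ sends $\mathcal M$ onto $\mathbb R^{r\times r}$. Indeed, adding $\Theta(I-\Pi_A)$ to $M$ preserves $\mathcal M$ for any $\Theta$, and $W\Theta(I-\Pi_A)U$ is arbitrary. The prescribed zeros thus impose at least $r^2-rd$ independent affine conditions on $M$.

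The triples $(U,W,M)$ satisfying all these conditions form a semialgebraic set of dimension at most
$$2rd+\dim\mathcal M-(r^2-rd)=\dim\mathcal M-r.$$
Its projection to $\mathcal M$ has measure zero. The same argument, with rows and columns exchanged and perturbations $(I-\Pi_B)\Theta$, bounds the rank of $Y(I-\Pi_B)$. ∎
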